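# The $n/s^2$ Barrier: Computational Limits of One-Shot Distributed Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging debiased Lasso estimates attains the pooled rate of sparse regression in one round of communication, provided there are at most about $n/s^2$ machines. Here $n$ is the local sample size and $s$ is the sparsity. We show that this limit is computational. Under a planted clique hypothesis, and when the dimension $p$ is a large polynomial in $n$, we determine the risk of the best one-shot protocol with polynomial-time machines, up to a factor $n^{o(1)}$. Past the limit, the pooled rate requires about $sp$ bits per machine, even if the server has unlimited computing power. With exponential local time, $O(p\log p)$ bits suffice for up to about $n/s$ machines. The bound for arbitrary protocols assumes that planted clique stays hard given an oracle for statistical zero knowledge. For protocols that aggregate coordinate by coordinate, the usual hypothesis is enough.

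---

Large regression datasets are often stored at many sites that can exchange only short summaries. In a *one-shot* protocol, each of $K$ workers holds $n$ observations and sends a single message to a server. We study the case where the regression vector has $s$ nonzero entries among $p\gg n$.

The standard method averages debiased Lasso estimates and thresholds the result (Lee et al., 2017; Battey et al., 2018). Its squared error is at most of order
$$\frac{s\log p}{Kn}+\frac{s^3\log^2p}{n^2}.\tag{1}$$
The first term is the rate of the Lasso on the pooled data. The second is a bias that does not shrink with $K$, and it dominates once $K\gg n/(s^2\log p)$. Multi-round methods were developed to avoid this restriction (Wang et al., 2017; Jordan et al., 2019). They leave a basic question unanswered:

*Can any efficient one-shot method with short messages use more than $n/s^2$ machines?*

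The usual lower-bound tools do not settle this. Information theory alone cannot, because exponential-time workers do better than (1). Standard hardness reductions do not apply directly, because the pooled problem is easy. What must be shown to be hard is the *compression* of a local sample. This raises a second question:

*How can an efficient compression scheme be turned into an algorithm for a hard problem?*

We answer both questions. Our contributions are:

- **A Computational Lower Bound.** Assume planted clique is hard given an entropy oracle. For polynomially large $p$, every one-shot protocol with polynomial-time workers and $B\ge p$ bits per message has risk at least $n^{-o(1)}\rho$, where
$$\rho:=\frac{s}{Kn}\left(1+\min\left\{K,\ \frac{Ks^2}{n},\ \frac{sp}{B}\right\}\right).\tag{2}$$
For coordinatewise aggregation, the oracle is not needed.

- **A Reduction from Encoders to Tests.** We measure how a worker divides the Fisher information of its message among the columns of its data. A protocol that beats (2) must change this division when a few weakly correlated columns are present. Entropy differences reveal the change, and this detects planted cliques.

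- **Tightness and a Gap.** Polynomial-time protocols attain (2) up to logarithms, even under covariate shift. Exponential-time workers improve on it by a factor as large as $s$, up to logarithms.

**Related Works:** Three lines of research are closest.

**Distributed sparse regression** has mostly been studied through upper bounds. Besides the papers above, Fonseca and Nadler (2023) recover the support with sublinear communication, assuming a sparse precision matrix and a minimum signal strength. The lower bounds of Zhang et al. (2013) and Braverman et al. (2016) count bits and apply to unbounded workers, so they do not yield the limit $n/s^2$. We use the Fisher-information approach to communication bounds of Barnes et al. (2020).

**Reductions from planted clique** give hardness for sparse PCA and related problems (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao et al., 2017; Brennan and Bresler, 2019). Those problems are hard even with all the data in one place. We use the rejection kernels and random rotations of Brennan et al. (2018), and the embedding argument of Hirahara and Shimizu (2024). Hiding a coefficient through the design covariance goes back to lower bounds for confidence intervals, such as that of Cai and Guo (2017).

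**Instance compression** was linked to statistical zero knowledge by Drucker (2015), who showed that efficiently compressing the AND or OR of many instances places a language in non-uniform SZK. Our reduction follows the same principle. Here the compressed object is a regression sample, and what must be preserved is Fisher information.

**Notation:** The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\lesssim$ hides such constants. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Vector norms are Euclidean unless marked, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1_S$ is the indicator vector of $S$. Entropy $H$ is in nats. The map $\mathcal T_s$ keeps the $s$ largest entries of a vector in absolute value.

## 1 Preliminaries

Node $0$ is the server and nodes $1,\dots,K$ are the workers. Node $k$ holds an independent sample
$$y^{(k)}=X^{(k)}\beta+\epsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n\times p},\qquad \|\beta\|_0\le s,\quad\|\beta\|\le1 .$$
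Throughout, $2\le s\le n\le p$ and $K\le p$.

**Assumption 1 (Gaussian designs).** The rows of $X^{(k)}$ are i.i.d. $N(0,\Sigma^{(k)})$. The matrices $\Sigma^{(k)}$ are unknown, may differ, and have eigenvalues in $[1/4,4]$.

**Assumption 2 (Gaussian noise).** The noise $\epsilon^{(k)}\sim N(0,\sigma_k^2I)$ is independent of $X^{(k)}$, and $\sigma_k^2\le4$.

**One-Shot Protocols.** Each worker sends a message of a fixed length of at most $B$ bits. The message depends on the worker's sample, on private coins and on a public random string $R$. The server outputs any measurable function $\hat\beta$ of the messages, $R$ and its own sample. The risk $\mathcal R$ is the supremum of $\mathbb E\|\hat\beta-\beta\|^2$ over the model above.

**Definition 1.** Fix a constant $c_*$. A protocol is *efficient* if each message is computed by a Boolean circuit of size $p^{c_*}$ from random bits and a fixed-point rounding of the sample. It is *coordinatewise* if each message has $p$ fields of at most $c_*\log_2p$ bits, and $\hat\beta_j$ depends on the messages only through their $j$-th fields.

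The server's computation is never restricted. In a coordinatewise protocol, each field may depend on the worker's whole sample. The class includes thresholded averages, medians and coordinatewise votes of arbitrary local estimators.

**Hardness Hypotheses.** Let $\mathcal G(N)$ be the uniform law on graphs with $N$ vertices. Let $\mathcal G(N,\omega)$ be the same law with a clique planted on $\omega$ random vertices.

**Hypothesis 1 (Planted clique).** For all $\alpha,\gamma>0$, all large $N$ and all $\omega\le N^{1/2-\alpha}$, no randomized circuit of size $N^\gamma$ tests $\mathcal G(N)$ against $\mathcal G(N,\omega)$ with error probabilities summing to at most $1/3$.

An *entropy oracle* receives a circuit. It returns a number within $1$ of the entropy of that circuit's output on uniform input bits.

**Hypothesis 2 (Planted clique with an entropy oracle).** Hypothesis 1 also holds for circuits that query an entropy oracle and must succeed for all admissible answers.

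**Remark 1 (Strength of Hypothesis 2).** Entropy approximation is complete for non-interactive statistical zero knowledge (Goldreich et al., 1999). Hypothesis 2 is therefore a strengthening of Hypothesis 1 in which such problems are solved for free.

The oracle's answers can be verified by Arthur–Merlin protocols (Fortnow, 1987; Aiello and Håstad, 1991), and our test asks its queries non-adaptively. A violation of Theorem 1 would thus give polynomial-size nondeterministic circuits that accept most random graphs and reject most planted ones. We know of no such certificates for $\omega\le N^{1/2-\alpha}$, and constant-degree sum-of-squares proofs cannot supply them (Barak et al., 2019).

## 2 Lower Bounds for Efficient One-Shot Protocols

### 2.1 Arbitrary Protocols

**Theorem 1.** *Assume Hypothesis 2, and fix $c_*$ and $\varepsilon>0$. For all large $n$, if $(n\vee s^2)^8\le p\le n^{c_*}$ and $B\ge p$, then every efficient one-shot protocol satisfies*
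$$\mathcal R\ \ge\ n^{-\varepsilon}\,\frac{s}{Kn}\left(1+\min\left\{K,\ \frac{Ks^2}{n},\ \frac{sp}{B}\right\}\right).$$

Each entry of the minimum corresponds to a strategy. The first gives $s/n$, the rate of a single machine. The second gives $s^3/n^2$, the bias in (1). The third gives $s^2p/(KnB)$, the cost of learning the design from about $B/p$ vectors per worker. Up to factors $n^{o(1)}$, the pooled rate therefore requires $K\le 1\vee n/s^2$ or $B\ge sp$.

**Remark 2 (Covariate shift).** In the hard instances all workers have the same covariance, and the server has identity covariance. If the server has no sample, as in the averaging scheme of Lee et al. (2017), the theorem holds without any covariate shift. It does not cover a server whose own sample is promised to have the workers' covariance.

**Remark 3 (The dimension).** The exponent $8$ is not optimized. Some lower bound on $p$ is necessary, since for $p\le n/2$ local least squares is unbiased and can be averaged.

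### 2.2 Coordinatewise Protocols

The entropy of a short field can be estimated by sampling, which removes the need for the oracle.

**Theorem 2.** *Assume Hypothesis 1, and fix $c_*$ and $\varepsilon>0$. For all large $n$, if $(n\vee s^2)^8\le p\le n^{c_*}$, then every efficient coordinatewise protocol satisfies*
$$\mathcal R\ \ge\ n^{-\varepsilon}\,\frac{s}{Kn}\left(1+\min\left\{K,\ \frac{Ks^2}{n},\ s\right\}\right).$$

Thus, when $s$ is polynomially large, replacing the debiased Lasso by another polynomial-time local estimator cannot raise the limit on $K$ by a polynomial factor.

### 2.3 Understanding the Barrier

This subsection is informal. The proofs are in Appendices A and B.

Take two groups $S$ and $T$, each with about $s/2$ covariates, and suppose $s\le\sqrt n$. The response has correlation just below $n^{-1/2}$ with each covariate in $S$, and is uncorrelated with those in $T$. A latent factor creates correlations just below $n^{-1/2}$ between the groups. The regression coefficients on $T$ then have size about $s/n$ and total squared norm about $s^3/n^2$. To estimate them, the server must learn the correlations between the groups.

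With exponential time, a worker can find the groups and account for these correlations locally. In polynomial time, finding them is a hard sparse PCA problem. A worker that ignores the groups spends about $B/p$ bits per column, and it reveals about as much as $B/p$ raw observations would.

The remaining possibility is that a worker exploits the groups without ever outputting them. We exclude this by examining how the law of its message responds to small changes of one column. If that response depends on the other planted columns, it detects their presence.

The reduction passes the encoder's circuit to the oracle. A reduction that only ran the protocol as a black box would face an obstacle of the kind described by Wichs (2013). It could be answered by a simulator that stores every sample, returns pointers as messages, and runs the pooled Lasso.

## 3 Matching Protocols

We now show that Theorem 1 is tight, and that it fails for unbounded workers. Each worker first computes a pilot $b_k$ by applying $\mathcal T_s$ to its local Lasso estimate. In both protocols, the server projects its output onto the unit ball.

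**Debiasing of Order $t$.** Let $1\le t\le s$.

**Step 1.** Using $X^{(k)}$ only, worker $k$ finds a matrix $A_k\in\mathbb R^{p\times n}$ whose rows have norm at most $C/\sqrt n$. Every $t\times t$ submatrix of $A_kX^{(k)}-I$ must have operator norm at most $C\sqrt{t\log p/n}$. The worker sends $b_k+A_k(y^{(k)}-X^{(k)}b_k)$.

**Step 2.** The server averages the messages and applies $\mathcal T_s$.

For $t=1$ this is essentially the method of Lee et al. (2017), with the debiasing matrix of Javanmard and Montanari (2014). Larger $t$ uses the passage from small to large submatrices familiar from certifying restricted isometries (Koiran and Zouzias, 2014).

**Sketching with $r$ Vectors.**

**Step 1.** Worker $k$ sends $b_k$, the vector $g_k=X^{(k)\top}(y^{(k)}-X^{(k)}b_k)/n$, and $r$ vectors $v_{ki}=X^{(k)\top}\xi_{ki}/\sqrt n$. The $\xi_{ki}$ are independent $N(0,I_n)$.

**Step 2.** The server forms $\Gamma_k=\frac1r\sum_iv_{ki}v_{ki}^\top$ and minimizes $\|b\|_1$ subject to
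$$\Big\|\frac1K\sum_{k=1}^K\big(g_k+\Gamma_k(b_k-b)\big)\Big\|_\infty\le\lambda,\qquad \lambda=C\sqrt{\frac{\log p}{Kn}\Big(1+\frac{s\log p}{r}\Big)} .\tag{3}$$

This combines a Hessian sketch (Pilanci and Wainwright, 2016) with the Dantzig selector (Candès and Tao, 2007).

**Theorem 3.** *Let $n\ge C_0s\log p$.*

*(a) Debiasing of order $t$ takes time $p^{O(t)}$, sends $O(p\log p)$ bits per worker, and has*
$$\mathcal R\lesssim\frac{s\log p}{Kn}+\frac{s^3\log^2p}{t\,n^2}.$$

*(b) If $r\le p$ and $Kr\ge C_0s\log p$, sketching takes polynomial time, sends $O(rp\log p)$ bits per worker, and has*
$$\mathcal R\lesssim\frac{s\log p}{Kn}+\frac{s^2\log^2p}{Knr}.$$

**Corollary 1.** *Assume the conditions of Theorem 1 with $c_*$ sufficiently large, $n\ge C_0s\log p$ and $B\ge C_1p\log p$. The optimal risk of efficient one-shot protocols lies between $n^{-\varepsilon}\rho$ and $C\rho\log^3p$.*

For example, let $s\le\sqrt n$, $K=\lfloor n/s\rfloor$ and $B=\lceil C_1p\log p\rceil$. Up to factors $n^{o(1)}$, debiasing of order $s$ attains the pooled rate $s^2/n^2$, while the best efficient protocol has risk $s^3/n^2$. The pooled Lasso is efficient, so the loss appears only when computation and communication are restricted together.

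## 4 Conclusion

Under Hypothesis 2, and in polynomially large dimension, the optimal risk of efficient one-shot sparse regression is (2) up to a factor $n^{o(1)}$. The limit of $n/s^2$ machines therefore applies to every efficient method with short messages. Two questions remain: whether Hypothesis 1 suffices for arbitrary protocols, and how far the condition on $p$ can be weakened.

## A Proof of Theorems

### A.1 Proof of Theorems 1 and 2

We prove the two theorems together, taking $B=p\lceil c_*\log_2p\rceil$ for Theorem 2. The six lemmas stated here are proved in Appendix B. Finite precision is treated in Appendix C.

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/5$, $n_*=n\vee s^2$, and
$$N=\lceil n_*^{1+\eta}\rceil,\quad \omega=\lceil\sqrt{n_*}\rceil,\quad h=\lfloor s/2\rfloor,\quad \mu=\frac1{\log N},$$
$$\kappa=\frac{\mu}{4\sqrt n},\qquad \ell=\mu\sqrt{\frac{\omega}{8N}},\qquad\theta=h\ell^2 .$$
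For large $n$ these satisfy
$$\omega^2\le N\le n^3,\qquad 2h\le\omega,\qquad \theta\vee h\kappa^2\le\tfrac1{100},\qquad 2\ell^2\sqrt n\le\mu .\tag{4}$$

**The hard family.** Let $S=\{1,\dots,h\}$ and $T=\{h+1,\dots,2h\}$. Draw $u_j$, $j\in T$, independently from the prior with density $\ell^{-1}\cos^2(\pi u/(2\ell))$ on $[-\ell,\ell]$. This prior has Fisher information $\pi^2/\ell^2$.

Let $D_0,g,w_1,\dots,w_p$ be independent $N(0,I_n)$ vectors, and define
$$D_i=\begin{cases}\kappa D_0+\ell g+w_i,& i\in S,\\ u_ig+\sqrt{1-u_i^2}\,w_i,& i\in T,\\ w_i,& i>2h.\end{cases}\tag{5}$$
Write $D=(D_0,\dots,D_p)$. Given $u$, each worker observes an independent copy of $(y,X)=D+W$, where $W$ is an independent standard Gaussian matrix.

**Lemma 1.** *These data satisfy the model of Section 1, with a regression vector $\beta(u)$ supported on $S\cup T$. For $j\in T$,*
$$-\partial_{u_j}\beta_j\ge h\kappa\ell/12,\qquad \|\partial_{u_j}\beta\|\le Ch\kappa\ell .$$

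The server's sample has regression vector $\beta(u)$, identity covariance and unit noise variance.

**The information matrices.** Add to $R$ a uniform permutation of the $p$ covariates. All nodes apply it before running the protocol, and the server undoes it at the end. The model is permutation invariant, so the risk does not increase.

Fix a worker $k$, a value of $R$, and a matrix $d=(d_0,\dots,d_p)$. Run the encoder on $d+W$. Let $M_j$ be the whole message for Theorem 1, and the field used for $\hat\beta_j$ for Theorem 2. Define the $n\times n$ matrix
$$J_j^{k,R}(d)=\mathbb E\big[\,\mathbb E[W_j\mid M_j]\ \mathbb E[W_j\mid M_j]^\top\big].$$
Let $J_j(d)$ be its average over $R$ and a uniform worker $k$. Because of the random permutation,
$$J_j(d)=\mathcal J\big(d_0,d_j;(d_i)_{i\ne0,j}\big)$$
for a single function $\mathcal J$ that is symmetric in its last $p-1$ arguments.

A *block* is a tuple $(y,x;z_1,\dots,z_m)$ of vectors in $\mathbb R^n$. Let $\Phi_m(y,x;z_1,\dots,z_m)$ be the mean of $\mathcal J$ when its remaining $p-1-m$ arguments are independent standard Gaussian vectors. Set
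$$\Lambda(y,x;z_1,\dots,z_m)=\|\Phi_m(y,x;z_1,\dots,z_m)-\Phi_0(y,x)\|_F^2 .$$
This measures how much the columns $z_i$ affect the information sent about $x$. Finally, let
$$\lambda_*=\mathbb E\,\Lambda\big(D_0,D_j;(D_i)_{i\in(S\cup T)\setminus\{j\}}\big),\qquad j\in T .$$
The mean includes the prior, so it is the same for all $j\in T$.

**Lemma 2.** *We always have $0\le\Lambda\le n$. If the columns of a block are independent standard Gaussian and $1\le m\le N$, then*
$$\mathbb E\operatorname{tr}\Phi_0\le 2B/p,\qquad \mathbb E\Lambda\le 4nN/p .$$

**Lemma 3.** *For $j\in T$, the prior mean of the Fisher information about $u_j$ in $R$ and the $K$ workers' variables $M_j$ is at most $8K\theta\,(B/p+n\sqrt{\lambda_*})$.*

The next three lemmas turn a large value of $\lambda_*$ into a test for cliques.

**Lemma 4.** *Given a block and $\zeta\in(0,1)$, a randomized circuit of size $\mathrm{poly}(p,1/\zeta)$ computes $\Lambda$ within $\zeta$, with probability at least $1-\zeta$. It makes non-adaptive entropy queries in the setting of Theorem 1, and none in the setting of Theorem 2.*

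**Lemma 5.** *There is a randomized polynomial-time map that takes a graph $G$ on $2N+1$ vertices and either outputs a block or aborts. Set $\Lambda=0$ when it aborts. Then $U(G)=\mathbb E[\Lambda\mid G]$ is invariant under relabeling the vertices, and*
$$\mathbb E_{\mathcal G(2N+1)}U\le\frac{4nN}{p}+\delta_n,\qquad \mathbb E_{\mathcal G(2N+1,\,2\omega+1)}U\ge\frac{\lambda_*}{3N^3}-\delta_n,$$
*where $\delta_n$ decays faster than every power of $n$.*

Let $N_0=\lfloor N/\log^2N\rfloor$. Extend a graph $G_0$ on $N_0$ vertices to a graph $G$ on $2N+1$ vertices, using fair coins for all new edges. Put $V(G_0)=\mathbb E[U(G)\mid G_0]$ and $\tau=1/(4n^2N^3)$.

**Lemma 6.** *If $\mathbb E_{\mathcal G(2N+1,\,2\omega+1)}U\ge\tau$, then $V(G_0)\ge\tau/2$ with probability $1-o(1)$ for $G_0\sim\mathcal G(N_0,2\omega+1)$.*

**Efficient encoders have $\lambda_*\le n^{-2}$.** Suppose that $\lambda_*>n^{-2}$ and $n$ is large. By Lemmas 5 and 6, $V\ge\tau/2$ with probability $1-o(1)$ under $\mathcal G(N_0,2\omega+1)$. Under $\mathcal G(N_0)$, Lemma 5 gives
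$$\frac{\mathbb EV}{\tau}\le\frac{16n^3N^4}{p}+o(1)\lesssim n_*^{7+4\eta-8}+o(1)=o(1).$$
By Markov's inequality, $V\le\tau/8$ with probability $1-o(1)$ in that case.

Since $0\le\Lambda\le n$, Lemma 4 and polynomially many independent trials give an estimate $\hat V$ with $|\hat V-V|\le\tau/8$, with probability $1-o(1)$. The test $\mathbf 1\{\hat V>\tau/4\}$ then has total error $o(1)$.

Its size is polynomial in $N_0$, because $K\le p\le n^{c_*}$ and $N_0\ge n$. Moreover, $2\omega+1\le N_0^{1/2-\eta/4}$ for large $n$. This contradicts Hypothesis 2, or Hypothesis 1 in the coordinatewise case. Hence $\lambda_*\le n^{-2}$.

**The risk bound.** By Lemma 3 and $B\ge p$, the workers supply mean Fisher information at most $16K\theta B/p$ about $u_j$. By Lemma 1, the server's sample supplies
$$n\|\partial_{u_j}\beta\|^2\lesssim h^2\ell^2=\theta^2/\ell^2\le\ell^{-2}.$$

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth one-parameter model with Fisher information $I$, and a prior that vanishes at its endpoints and has information $I_0$. Every estimator of a smooth functional $\psi$ satisfies
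$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E\psi')^2}{\mathbb EI+I_0}.$$

Apply this to $\psi=\beta_j$, with the other coordinates of $u$ fixed. Average over those coordinates using the convexity of $1/x$, and sum over $j\in T$:
$$\mathcal R\ \gtrsim\ \frac{h\,(h\kappa\ell)^2}{K\theta B/p+\ell^{-2}}\ =\ \frac{h\kappa^2}{KB/(hp)+\theta^{-2}} .$$
Here $h\ge s/3$ and $h\kappa^2\gtrsim\mu^2s/n$. Since $n_*\le n^2$, we also have $\theta^2\gtrsim\mu^4n^{-4\eta}\min\{1,s^2/n\}$. Therefore
$$\mathcal R\ \gtrsim\ \mu^6n^{-4\eta}\,\frac sn\,\min\Big\{1,\ \frac{s^2}n,\ \frac{sp}{KB}\Big\}.\tag{6}$$

For the pooled term, give every node identity covariance and unit noise variance. Put independent cosine-squared priors on $[-s^{-1/2},s^{-1/2}]$ on the first $s$ coefficients. The same inequality gives
$$\mathcal R\ge \frac{s}{(K+1)n+\pi^2s}\gtrsim \frac{s}{Kn}.$$
Combine this with (6). Since $4\eta<\varepsilon$, constants and logarithms are absorbed for large $n$, and both theorems follow. ∎

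### A.2 Proof of Theorem 3 and Corollary 1

Write $\hat\Sigma=X^\top X/n$ for a worker's sample covariance. With probability $1-O(p^{-2})$, the following hold at every worker, for all $m\le 2s$ and all $m$-sparse unit vectors $a,a'$:
$$|a^\top(\hat\Sigma-\Sigma)a'|\vee|a^\top(\Sigma^{-1}\hat\Sigma-I)a'|\lesssim\sqrt{\frac{m\log p}n},\qquad\max_j\|X\Sigma^{-1}e_j\|^2\lesssim n,\tag{7}$$
$$\|b_k-\beta\|^2\lesssim \frac{s\log p}n.\tag{8}$$
The bounds (7) follow from Bernstein's inequality and a union bound over $1/4$-nets of the sparse unit vectors. Bound (8) is the usual Lasso guarantee with penalty $C\sqrt{\log p/n}$ (Bickel et al., 2009; Raskutti et al., 2010); applying $\mathcal T_s$ at most doubles the error.

After projection the loss is at most $4$. Events of probability $O(p^{-2})$ therefore contribute $O(1/(Kn))$ to the risk, and we ignore them below. If a program is infeasible, the node outputs zero.

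**(a)** By (7), $A=\Sigma^{-1}X^\top/n$ is feasible with a factor of two to spare, when $C$ is large. The constraints are convex and number $p^{O(t)}$, so the ellipsoid method finds $A_k$ in time $p^{O(t)}$. The message equals
$$\beta+A_k\epsilon^{(k)}+E_k(\beta-b_k),\qquad E_k=A_kX^{(k)}-I .$$

Split two $2s$-sparse unit vectors $a,a'$ into $\lceil2s/t\rceil$ disjoint $t$-sparse pieces each. Cauchy–Schwarz gives
$$|a^\top E_ka'|\lesssim (s/t)\sqrt{t\log p/n}.$$
By (8), the restriction of $E_k(\beta-b_k)$ to any $2s$ coordinates has squared norm $\lesssim s^3\log^2p/(tn^2)$.

Given the designs, the coordinates of $\frac1K\sum_kA_k\epsilon^{(k)}$ are centered Gaussians of variance $\lesssim1/(Kn)$. Their largest absolute value is thus $\lesssim\sqrt{\log p/(Kn)}$.

Let $z$ be the average message, and let $F$ be the union of the supports of $\mathcal T_sz$ and $\beta$. Then $|F|\le2s$. As $\mathcal T_sz$ is a best $s$-sparse approximation of $z_F$, we have $\|\mathcal T_sz-\beta\|\le2\|(z-\beta)_F\|$. This proves (a).

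**(b)** At $b=\beta$, the vector in (3) equals
$$\frac1{Kn}\sum_kX^{(k)\top}\epsilon^{(k)}+\frac1K\sum_k(\hat\Sigma^{(k)}-\Gamma_k)(\beta-b_k).$$
The first sum is $\lesssim\sqrt{\log p/(Kn)}$ in sup norm. Given the data, $v_{ki}\sim N(0,\hat\Sigma^{(k)})$. Each coordinate of the second sum is then a centered average of $Kr$ independent products of two Gaussians. By (7) and (8), the two factors have variances $\lesssim1$ and $\lesssim s\log p/n$. Bernstein's inequality shows that $\beta$ is feasible.

Let $\Gamma$ and $\bar\Sigma$ be the averages of $\Gamma_k$ and $\Sigma^{(k)}$ over the workers. For large $C_0$, the same net argument and (7) give $|a^\top(\Gamma-\bar\Sigma)a'|\le1/100$ for all $s$-sparse unit vectors.

Since $\beta$ is feasible, the error $e$ of the minimizer satisfies $\|e\|_1\le2\sqrt s\|e\|$ and $\|\Gamma e\|_\infty\le2\lambda$. Split $e$ into groups of $s$ coordinates in decreasing order of magnitude. The norms of the groups sum to at most $\|e\|+\|e\|_1/\sqrt s\le3\|e\|$. Hence
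$$\Big(\frac14-\frac9{100}\Big)\|e\|^2\le e^\top\Gamma e\le4\lambda\sqrt s\,\|e\| .$$
So $\|e\|^2\lesssim s\lambda^2$, which proves (b).

**Corollary 1.** The lower bound is Theorem 1. For the upper bound, use the best of three protocols: a single pilot, debiasing with $t=1$, and sketching with $r=s\wedge\lfloor cB/(p\log p)\rfloor$. If $Kr<C_0s\log p$, the single pilot already meets the bound in (b). ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Extend $u$ by zeros outside $T$, and put $v=\ell\mathbf 1_S+u$, so that $\|v\|^2\le2\theta$. The rows $(y,x)$ are i.i.d. centered Gaussian, with $\operatorname{Var}y=2$, $\operatorname{Cov}(x,y)=\kappa\mathbf 1_S$, and
$$\Sigma=\kappa^2\mathbf 1_S\mathbf 1_S^\top+vv^\top+2I-\operatorname{diag}(u_i^2).$$
By (4), the eigenvalues of $\Sigma$ lie in $[1,4]$. The linear model thus holds with $\beta=\kappa\Sigma^{-1}\mathbf 1_S$, noise variance at most $2$, and $\|\beta\|\le\kappa\sqrt h\le1$.

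Define
$$f(t)=\frac t{2-t^2},\qquad q=\sum_{j\in T}u_jf(u_j)\le\theta,\qquad \Delta=(2+h\kappa^2)(1+q)+\theta\in[2,3].$$
Then
$$\beta_i=\frac{\kappa(1+q)}\Delta\quad(i\in S),\qquad\beta_j=-\frac{h\kappa\ell\,f(u_j)}\Delta\quad(j\in T),$$
and the other entries vanish. Indeed, this vector has $v^\top\beta=h\kappa\ell/\Delta$, and substitution gives $\Sigma\beta=\kappa\mathbf 1_S$.

We have $\ell\le1/10$. On $[-\ell,\ell]$, $|f|\le\ell$ and $1/2\le f'\le1$. Also $|\partial_{u_j}q|\le2\ell$ and $|\partial_{u_j}\Delta|\le5\ell$. Therefore
$$-\partial_{u_j}\beta_j=\frac{h\kappa\ell}\Delta\Big(f'(u_j)-f(u_j)\frac{\partial_{u_j}\Delta}\Delta\Big)\in\Big[\frac{h\kappa\ell}{12},\ h\kappa\ell\Big].$$
The other derivatives are $O(\kappa\ell)$ on $S$ and $O(h\kappa\ell^3)$ on $T$. Their squares sum to $O(h^2\kappa^2\ell^2)$. ∎

### B.2 Proof of Lemma 2

A conditional mean of $W_j$ has covariance at most $I$. So $\mathcal J$ and every $\Phi_m$ lie between $0$ and $I$. The difference of two such matrices has operator norm at most $1$, which gives $\Lambda\le n$.

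Any law with mean $m$ has Kullback–Leibler divergence at least $\|m\|^2/2$ from the standard Gaussian. For a $b$-bit variable $M$, it follows that
$$\mathbb E\big\|\mathbb E[W\mid M]\big\|_F^2\le2I(W;M)\le2b .$$
Apply this to the whole message, or to each field and sum. In both cases $\sum_j\operatorname{tr}J_j(d)\le2B$ for every $d$. For standard Gaussian $d$, each of the $p$ terms has mean $\mathbb E\operatorname{tr}\Phi_0$. This proves the trace bound.

Now fix $(y,x)$. Among the last $p-1$ arguments of $\mathcal J$, form $L=\lfloor(p-1)/m\rfloor\ge p/(4N)$ disjoint groups of size $m$. The variable $\mathcal J-\Phi_0$ is centered, and the groups are independent. Its conditional means given the individual groups are therefore projections onto mutually orthogonal subspaces. By symmetry, each is distributed as $\Phi_m-\Phi_0$. Bessel's inequality yields
$$L\,\mathbb E\Lambda\le\mathbb E\|\mathcal J-\Phi_0\|_F^2\le n .\qquad∎$$

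### B.3 Proof of Lemma 3

Fix $u$. In (5), only $D_j$ depends on $u_j$, and its derivative is
$$\dot D_j=g-\frac{u_j}{\sqrt{1-u_j^2}}\,w_j .$$
Put $a=\mathbb E[\dot D_j\mid D]$.

**The law of $a$.** The vector $a$ depends only on $D_0$ and the columns in $S\cup T$. Its entries are i.i.d. $N(0,\nu)$ for some $\nu$.

To bound $\nu$, subtract $\kappa D_0$ from the columns in $S$. The resulting covariate columns and $\dot D_j$ are jointly independent of $D_0$. Within one row, these covariates have covariance at least $I/2$. Their covariance vector with $\dot D_j$ has entries $\ell$ on $S$, $u_i$ on $T\setminus\{j\}$, and zero elsewhere. Its squared norm is at most $2\theta$, so $\nu\le4\theta$.

The vector $\dot D_j$ is uncorrelated with $D_0$ and $D_j$, and hence so is $a$. By joint Gaussianity, $a$ is independent of $(D_0,D_j)$. These two columns are themselves independent standard Gaussians.

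**The information bound.** Fix $k$ and $R$. Let $Q_d$ be the law of $M_j$ on input $d+W$, and put $m_d(z)=\mathbb E[W_j\mid M_j=z]$. Differentiating the Gaussian density gives
$$\nabla_{d_j}Q_d(z)=Q_d(z)\,m_d(z),$$
a vector of norm at most $1$. The actual law of $M_j$ is $P_u(z)=\mathbb E\,Q_D(z)$, so
$$\partial_{u_j}P_u(z)=\mathbb E\big[Q_D(z)\langle m_D(z),\dot D_j\rangle\big]=\mathbb E\big[Q_D(z)\langle m_D(z),a\rangle\big].$$
By Cauchy–Schwarz,
$$\sum_z\frac{(\partial_{u_j}P_u(z))^2}{P_u(z)}\le\mathbb E\big[a^\top J_j^{k,R}(D)\,a\big].$$

Given $R$ and $u$, the workers are independent. The total information is therefore at most $K\,\mathbb E[a^\top J_j(D)a]$. Integrating out the columns beyond $2h$ gives
$$\begin{aligned}\mathbb E[a^\top J_j(D)a]&=\mathbb E[a^\top\Phi_0(D_0,D_j)a]+\mathbb E[a^\top(\Phi_{2h-1}-\Phi_0)a]\\&\le\nu\,\mathbb E\operatorname{tr}\Phi_0+\sqrt{\mathbb E\|a\|^4\;\mathbb E[\Lambda\mid u]} .\end{aligned}$$
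Here $\mathbb E\|a\|^4=\nu^2n(n+2)\le4\nu^2n^2$. Use Lemma 2 and $\nu\le4\theta$, then average over $u$ with Jensen's inequality. ∎

### B.4 Proof of Lemma 4

The matrices $\Phi_m$ and $\Phi_0$ are averages of $J_j^{k,R}(d)$ over $k$, $R$ and Gaussian columns. All entries are bounded by $1$. By sampling and polarization, it suffices to approximate $a^\top J_j^{k,R}(d)a$ to inverse-polynomial accuracy, for given $k,R,d$ and a unit vector $a$.

Let $Q=Q_d$. For $0<t\le1$, let $Q_\pm$ be the law of $M_j$ when $d_j$ is replaced by $d_j\pm ta$. Put $\bar Q=(Q_++Q_-)/2$. We claim that
$$H(\bar Q)-\tfrac12H(Q_+)-\tfrac12H(Q_-)=\tfrac{t^2}2\,a^\top J_j^{k,R}(d)\,a+O(t^3),\tag{9}$$
with an absolute constant.

Let $\xi=a^\top W_j\sim N(0,1)$. The likelihood ratios are $Q_\pm/Q=1+\phi_\pm$, where
$$\phi_\pm=\mathbb E\big[e^{\pm t\xi-t^2/2}-1\mid M_j\big].$$
Conditional expectation contracts $L^2$ and $L^3$ norms. Hence
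$$\|\phi_\pm\|_{L^3}\lesssim t,\qquad\big\|\phi_\pm\mp t\,\mathbb E[\xi\mid M_j]\big\|_{L^2}\lesssim t^2 .$$
For $x\ge-1$ we have $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3$. It follows that
$$\mathrm{KL}(Q_\pm\|Q)=\tfrac{t^2}2\,a^\top J_j^{k,R}(d)\,a+O(t^3),\qquad \mathrm{KL}(\bar Q\|Q)\le\tfrac14\|\phi_++\phi_-\|_{L^2}^2=O(t^4).$$
The left side of (9) equals $\frac12\mathrm{KL}(Q_+\|Q)+\frac12\mathrm{KL}(Q_-\|Q)-\mathrm{KL}(\bar Q\|Q)$. This proves the claim.

It remains to compute the three entropies within $t^3$, for inverse-polynomial $t$. Each law is sampled by adding Gaussian noise and running the encoder.

For Theorem 1, query the oracle on $\lceil t^{-3}\rceil$ independent copies of the sampler, and divide by the number of copies.

For Theorem 2, $M_j$ takes at most $p^{c_*}$ values. The empirical law of $L$ samples is within expected total variation $\sqrt{p^{c_*}/L}$ of the truth. By the continuity of entropy, its entropy is accurate enough for polynomial $L$. ∎

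### B.5 Proof of Lemma 5

**Turning bits into Gaussians.** Let $\varphi$ be a standard Gaussian density and $f$ a target density. Put $\delta=\int(f-2\varphi)_+\le\mathbb P_f(f>2\varphi)$. The *kernel with target $f$* maps the bits $1$ and $0$ to samples from
$$\frac{f\wedge2\varphi}{1-\delta}\qquad\text{and}\qquad\frac{(2\varphi-f)_+}{1+\delta},$$
respectively. Both are sampled by rejection from $\varphi$. The two numerators sum to $2\varphi$. So, within total variation $\delta$, the kernel maps the bit $1$ to $f$ and a fair bit to $\varphi$.

We use two kinds of targets.

- If $f=N(m,I)$ with $\|m\|\le\mu$, then $\log(f/\varphi)\sim N(\|m\|^2/2,\|m\|^2)$ under $f$.
- If $f=N(0,(1-t)I_n)$ with $0\le t\sqrt n\le\mu$, then under $f$,
$$\log(f/\varphi)=-\tfrac n2\log(1-t)-\tfrac t2\chi_n^2\le\tfrac{\mu^2}2+\tfrac t2(n-\chi^2_n).$$

Gaussian tails and the bound $\mathbb P(n-\chi_n^2\ge2\sqrt{nx})\le e^{-x}$ give $\delta\le e^{-c\log^2N}$ in both cases.

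**The map.** Relabel the vertices uniformly at random. Divide them into one special vertex, $N$ row vertices, and $N$ ordered column vertices.

1. Draw $m_1,m_2$ independently and uniformly from $\{1,\dots,N\}$. Draw $y\sim N(0,I_n)$, $\tilde g\sim N(0,I_N)$, and a Haar orthogonal matrix $O\in\mathbb R^{N\times N}$. Abort if $m_1\ge m_2$, $\|y\|>2\sqrt n$, or $\|\tilde g\|>2\sqrt N$.
2. Set $t_j=\ell$ for $j\le m_1$. For $m_1<j\le m_2$, draw $t_j$ independently from the prior.
3. For each $j\le m_2$, apply the kernel with target $N(\mu,1)$ to the edges between the rows and column $j$. Call the result $Y_j\in\mathbb R^N$.
4. Put $\alpha_j=t_j\|\tilde g\|/(2\ell\sqrt N)\in[-1,1]$. With fresh $\xi_j\sim N(0,I_N)$, let $Y_j'$ be the first $n$ coordinates of $\alpha_jOY_j+\sqrt{1-\alpha_j^2}\,\xi_j$.
5. Apply a kernel to the edge between the special vertex and column $j$, obtaining $Y_j''\in\mathbb R^n$. The target is $N(\sqrt2\kappa y,I)$ for $j\le m_1$, and $N(0,(1-2t_j^2)I)$ otherwise.
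6. Put $x_j=(Y_j'+Y_j'')/\sqrt2$, and output the block $(y,x_{m_2};x_1,\dots,x_{m_2-1})$.

By (4) and $\|y\|\le2\sqrt n$, all targets are of the two kinds above. The kernels and the two norm conditions cost at most $2N^2e^{-c\log^2N}+2e^{-cn}$ in total variation. Let $\delta_n$ be $n$ times this quantity. We may now treat the kernels as exact.

**No clique.** Given $m_1<m_2$, all columns of the block are independent standard Gaussians. Lemma 2 gives the first bound.

**Planted clique.** Consider the event that the clique contains the special vertex, exactly $\omega$ rows, and exactly $\omega$ columns. Given that it contains the special vertex, its number of rows is hypergeometric, with mode $\omega$ and $2\omega+1$ possible values. The event thus has probability at least
$$\frac{2\omega+1}{2N+1}\cdot\frac1{2\omega+1}\ge\frac1{3N}.$$
With a further probability $N^{-2}$, the indices $m_1$ and $m_2$ are the positions of the $h$-th and $2h$-th clique columns.

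Condition on such a configuration. Let $F$ be the set of clique rows, and let $\iota_j$ indicate that column $j$ is in the clique. The vector $\|\tilde g\|\,O\mathbf 1_F/\sqrt\omega$ is standard Gaussian. Call its first $n$ coordinates $g$. Since $\mu\sqrt\omega/(2\sqrt N)=\sqrt2\,\ell$,
$$Y_j'=\sqrt2\,t_j\iota_j\,g+\text{independent standard Gaussian noise}.$$
Given $g$, $y$ and the $t_j$, the columns $x_j$ are therefore independent, with the following laws:

- $N(\kappa y+\ell g,I)$ for the $h$ clique columns with $j\le m_1$;
- $N(t_jg,(1-t_j^2)I)$ for the $h$ clique columns with $m_1<j\le m_2$;
- $N(0,I)$ for all other columns.

By (5), this is the block that defines $\lambda_*$, with independent Gaussian columns added. Averaging $\Phi_{m_2-1}$ over the added columns gives $\Phi_{2h-1}$. By Jensen's inequality, the conditional mean of $\Lambda$ is at least $\lambda_*$. Since $\Lambda\ge0$ in all other configurations, the second bound follows. ∎

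### B.6 Proof of Lemma 6

The functions $U$ and $V$ are invariant under relabeling, so we may fix the clique. Let $P$ be the resulting law of $G$. Define $Q$ by $dQ/dP=U/\mathbb E_PU$. Since $U\le n$,
$$\mathrm{KL}(Q\|P)\le\log(n/\tau)\lesssim\log N .$$

Choose $L=\lfloor\log^2N\rfloor$ disjoint sets of $N_0-2\omega-1$ vertices outside the clique. Let $G_i$ be the subgraph induced by the clique and the $i$-th set. Under $P$, the $G_i$ are independent copies of $G_0$ with its clique fixed. Under $Q$, each has density $V/\mathbb E_PU$ with respect to that law.

Divergence from a product measure is at least the sum of the marginal divergences. Each marginal therefore has divergence $O(\log N/L)=o(1)$. Pinsker's inequality gives
$$\mathbb E\,\big|V/\mathbb E_PU-1\big|=o(1),$$
and Markov's inequality completes the proof. ∎

## C Finite Precision

**The reduction.** The test uses Gaussian and prior sampling, uniform permutations, Gram–Schmidt orthogonalization, and rejection sampling with acceptance probability at least $1/3$. Carry these out with sufficiently many $\mathrm{poly}(p)$ bits and rejection trials. Except with probability $2^{-p}$, every matrix $d$ used in Lemma 4 can then be coupled with its exact counterpart $d'$ so that $\|d-d'\|_F\le2^{-p}$.

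The encoder sees $d+W$, so $\mathrm{TV}(Q_d,Q_{d'})\le\|d-d'\|_F$, even if the encoder is discontinuous. It reads only rounded inputs, so a Boolean circuit samples $Q_d$ within total variation $2^{-p}$. Finally, two laws on $b$-bit strings at distance $\delta\le1/4$ have entropies within $O(\delta b+\delta\log(1/\delta))$. All these errors are exponentially smaller than the tolerances in Appendix A.1.

**The protocols.** Workers compute with polynomially many bits. They clip each transmitted number to $[-p^C,p^C]$ and round it to a multiple of $p^{-C}$, which takes $O(\log p)$ bits. For large $C$, this changes the inequalities in Appendix A.2 by $O(p^{-2})$ on the events used there. The constants absorb this change.
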